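\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\FDP}{\operatorname{FDP}}
\newcommand{\FDR}{\operatorname{FDR}}
\newcommand{\BH}{\operatorname{BH}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Hnull}{\mathcal H_0}
\newcommand{\Rhat}{\widehat{\mathcal R}}
\newcommand{\Vhat}{\widehat V}
\newcommand{\eps}{\varepsilon}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{How many negative controls does FDR control\\ under arbitrary dependence need?}
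\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose $m$ test scores come with $B$ vectors of negative-control scores. We ask for a procedure that controls the false discovery rate (FDR) at a target $\alpha<1/2$ under arbitrary dependence between hypotheses. It should also reproduce the Benjamini--Hochberg (BH) procedure, as $m\to\infty$, when the control entries happen to be independent and identically distributed and discoveries are numerous. We find the largest constant BH level that can be reproduced in this way.

For a fixed number of exchangeable all-null datasets there is a sharp threshold. If $B+1\ge1/\alpha$, a simple variant of the mirror threshold has finite-sample FDR at most $\alpha$ and reproduces BH at the full level $\alpha$, without knowing the null distribution. If $B+1<1/\alpha$, every valid procedure loses a factor of order at least $\log m$, even for exactly uniform $p$-values. At $\alpha=0.1$, nine controls are therefore necessary and sufficient. For independent datasets with known margins the threshold is the same, and we find the exact level below it.

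If only the null coordinates are exchangeable, as with permutations, and the margins are unknown, the full level is available exactly when $B/\log m\to\infty$. We give the optimal level for $B\sim\kappa\log m$. Finally, for nonincreasing $p$-value densities bounded below by $3/4$, we determine up to an explicit small error how far a threshold rule with $B\ge\max\{4,1/\alpha-1\}$ controls can adapt to the null proportion.
\end{abstract}

\begin{center}
\textit{Keywords}: False discovery rate, Arbitrary dependence, Negative controls, Mirror procedures, Exchangeability.
\end{center}

\section{Introduction}

A direct way to judge a list of discoveries is to repeat the analysis on data without signal and count what turns up. Such data may come from a separate experiment or from permuted labels. The mirror and knockoff+ thresholds use the cheapest possible control, namely the original scores with their signs reversed \citep{bc15}.

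One control is enough if each null score can be swapped with its control separately from the others. Under general dependence, only whole vectors can be swapped. \citet{zhang26} shows how much is lost. The mirror threshold can then have false discovery rate (FDR) arbitrarily close to one, even for Gaussian scores. At levels below one half, no deterministic monotone function of its two counts gives a rule that is valid in general and able to reject. One repair proposed in that paper uses $B$ separate all-null datasets. It rests on a finite-label model for the conditional sign probabilities, which, as noted there, the controls do not themselves guarantee.

Without controls or a model, the standard remedy is to divide the level of the Benjamini--Hochberg (BH) procedure \citep{bh95} by about $\log m$ \citep{by01}. This price is paid even when the data turn out to be independent. We study the following question:
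\begin{quote}
With no model for the dependence, how many controls are needed before protection against dependence costs nothing?
\end{quote}
No fixed number of controls can reveal the joint law of $m$ scores, so one might expect the answer to grow with $m$. For separate datasets it does not.

\subsection{A first look at the results}

Arrange the testing scores and the $B$ controls as rows of an array. Call a procedure valid if its FDR is at most $\alpha$ for every dependence among the columns and every configuration of signals. Say that it matches level $q$ if it asymptotically agrees with BH at level $q$ whenever the control entries are independent and identically distributed (i.i.d.) and BH makes polynomially many discoveries. Section~\ref{sec:setup} gives the formal definitions. For $\alpha<1/2$, the largest level matched by any valid procedure, randomized or not, is as follows.

\begin{center}\small
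\renewcommand{\arraystretch}{1.5}
\begin{tabular}{p{4.3cm}|p{1.9cm}|p{7.4cm}}
Rows & Margins & Largest level\\ \hline
Exchangeable, $B$ fixed & known or unknown &
$\alpha$ if $(B+1)\alpha\ge1$; otherwise $O(1/\log m)$\\
I.i.d., $B$ fixed & known &
$\alpha$ if $(B+1)\alpha\ge1$; otherwise, among constant levels,
$\bigl[1-\frac{B}{B+1}\{(B+1)\alpha\}^{-1/B}\bigr]_+$\\
Exchangeable on the null columns, $B$ fixed & known &
$\alpha$ if $(B+1)\alpha\ge1$; otherwise $O(1/\log m)$\\
Exchangeable on the null columns, $B\sim\kappa\log m$ & unknown &
the solution $q$ of $\displaystyle q+\frac{1-q}{\kappa\log(1+1/q)}=\alpha$
\end{tabular}
\end{center}

Each constant level in the table is achieved by an explicit rule with a finite-sample guarantee. The basic guarantee, for a rule run at nominal level $q$, is
\begin{equation}
 \FDR\le\max\Bigl\{q,\frac1{B+1}\Bigr\}.
 \label{eq:max}
\end{equation}
The two terms are not added, and the reason is simple. If dependence inflates one row, that row is the testing row with probability $1/(B+1)$. In the other $B$ cases it is a control, the inflation is visible, and the rule can hold back. What is saved in those cases pays for the one in which the rule is deceived.

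The same accounting extends to estimation of the null proportion. Let the testing $p$-values have density $f\ge3/4$ and let $B\ge\max\{4,1/\alpha-1\}$. Then the level can be raised to $\alpha/\pi_B(f)$, where $\pi_B(f)$ is the expected minimum of $f$ at $B$ independent uniform points. For nonincreasing $f$, no threshold rule that is valid whenever the null columns are exchangeable does appreciably better.

\subsection{Relationship with earlier work}

Estimating the FDR from resampled null scores goes back to \citet{yb99} and \citet{ttc01}; see \citet{rsw08} for asymptotic theory. Multiple knockoffs and multiple decoys give finite-sample control, but require that each null column can be permuted separately \citep{gz19,ehnk20}. Conditional calibration needs a sufficiently specified joint law \citep{fl22}. For Gaussian scores with unknown correlations, BH itself can exceed its level \citep{dobriban26,lei26}, although its FDR is $O(q\log(1/q))$ \citep{wei26}.

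The closest distribution-free results are permutation bounds on the false discovery proportion that hold simultaneously over cutoffs \citep{meinshausen06,hsg19,bnr20}. We borrow from them the idea of scaling an envelope to fit the controls. With $B$ controls such a bound may fail with probability $1/(B+1)$, which gives $\FDR\le q+(1-q)/(B+1)$. Conformal risk control carries a similar additive term \citep{abfls24}. At $\alpha=0.1$ this inequality allows $q=0$ with nine controls and $q=1/19$ with nineteen, and it never allows $q=0.1$. Inequality \eqref{eq:max} allows $q=0.1$ with nine. We know of no earlier lower bound on the number of controls that covers all FDR procedures.

Three further ideas have precedents. The pathwise bound \eqref{eq:pathwise} is in the spirit of \citet{su18}. Spreading a rare event over many scales is the device that makes the logarithmic correction sharp for BH \citep{gr08}. The constant $B^B/(B+1)^{B+1}$ in Theorem~\ref{thm:iid} also appears in comparisons of i.i.d.\ and exchangeable prediction \citep{vovk25}.

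\section{Control rows and thresholds}
\label{sec:setup}

We observe $P_{bj}\in[0,1]$ for $0\le b\le B$ and $1\le j\le m$, where $B\ge1$. Put $K=B+1$. Row $0$ is the testing row and the other rows are controls. Small entries favor rejection, but they need not be valid $p$-values. Let $\Hnull$ be the set of null columns. For a rejection set $\Rhat$, write $\FDP=|\Rhat\cap\Hnull|/(|\Rhat|\vee1)$ and $\FDR=\E(\FDP)$. Define
\[
 N_b(u)=\#\{j:P_{bj}\le u\},\qquad
 V_b(u)=\#\{j\in\Hnull:P_{bj}\le u\}.
\]
The corresponding counts in an interval $I$ are $N_b(I)$ and $V_b(I)$. We consider three kinds of controls.

\begin{assumption}[Recomputed controls]
\label{ass:null}
The law of the null block $(P_{bj})_{0\le b\le B,\,j\in\Hnull}$ is unchanged when its rows are permuted.
\end{assumption}

\begin{assumption}[Separate controls]
\label{ass:row}
There is an unobserved row $P_0^*$, equal to the testing row on $\Hnull$, such that the rows $P_0^*,P_1,\ldots,P_B$ are exchangeable.
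\end{assumption}

\begin{assumption}[Independent controls]
\label{ass:iid}
The control rows are i.i.d.\ and independent of the testing row. Restricted to $\Hnull$, the testing row has the same law as a control row.
\end{assumption}

Each assumption implies the preceding one, after enlarging the probability space if necessary. None restricts the dependence within a row or the nonnull testing scores. Assumption~\ref{ass:null} is what uniformly drawn permutations or sign flips provide for coordinatewise scores, when the null data are jointly invariant. Assumption~\ref{ass:row} describes separate all-null datasets, which may share a batch effect or a fitted model. There $P_0^*$ is the testing row with its signals removed.

Given a positive estimate $\Vhat(u)$ of $V_0(u)$ and a nominal level $q$, the \emph{threshold rule} rejects $\{j:P_{0j}\le\widehat u\}$, where
\begin{equation}
 \widehat u=\max\bigl\{u\in\{P_{01},\ldots,P_{0m}\}:\Vhat(u)\le qN_0(u)\bigr\}.
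 \label{eq:rule}
\end{equation}
It rejects nothing if the set is empty. Apart from its restriction to $u\le1/2$, the mirror threshold is the case $B=1$, $P_{1j}=1-P_{0j}$, and $\Vhat=1+N_1$. Every threshold rule satisfies
\begin{equation}
 \FDP\le\min\Bigl\{1,\ q\sup_u\frac{V_0(u)}{\Vhat(u)}\Bigr\}.
 \label{eq:pathwise}
\end{equation}

For a continuous distribution function $F$ on $[0,1]$, let $\BH_q$ be the rejection set of BH at level $q$ applied to $F(P_{01}),\ldots,F(P_{0m})$.

\begin{definition}[Matching a level]
\label{def:match}
Fix the testing row and draw all control entries i.i.d.\ from $F$. A sequence of procedures \emph{matches level $q_m\in(0,1)$} if, for every $\eps\in(0,1)$, the probability of
\begin{equation}
 \BH_{(1-\eps)q_m}\subseteq\Rhat\subseteq\BH_{(1+\eps)q_m}
 \label{eq:sandwich}
\end{equation}
tends to one uniformly over testing rows with $|\BH_{(1-\eps)q_m}|\ge m^\eps$. With \emph{known margins}, this is required for the uniform $F$. With \emph{unknown margins}, it is required uniformly over all continuous $F$.
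\end{definition}

A sequence is \emph{valid} under an assumption if $\FDR\le\alpha$ for every $m$ and every law satisfying that assumption. With known margins, validity is required only for laws whose null testing entries and control entries are all uniform. This convention strengthens the lower bounds. None of our finite-sample guarantees uses the margins.

In asymptotic statements we use the offset and envelope
\begin{equation}
 c_m=(\log m)^4,\qquad
 \ell_m(u)=\Bigl(1+\frac1{\log\log m}\Bigr)(c_m+mu).
 \label{eq:tuning}
\end{equation}
These choices are made only for convenience.

\section{Why $1/\alpha$ rows are enough}
\label{sec:enough}

Let $N_{(1)}(u)\ge N_{(2)}(u)$ be the two largest of the control counts $N_1(u),\ldots,N_B(u)$. For $B\ge2$ and an offset $c>0$, the \emph{gap rule} is \eqref{eq:rule} with
\[
 \Vhat(u)=\widehat\lambda\,\{c+N_{(1)}(u)\},\qquad
 \widehat\lambda=1\vee\sup_v\frac{N_{(1)}(v)}{c+N_{(2)}(v)}.
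\]
It uses the worst control in place of the mirror count, and inflates it by the largest factor by which one control outruns all the others. For a prespecified positive nondecreasing function $\ell$, the \emph{envelope rule} uses
\[
 \Vhat(u)=\widehat\lambda\,\ell(u),\qquad
 \widehat\lambda=1\vee\sup_v\frac{N_{(1)}(v)}{\ell(v)}.
\]
Both rules abstain, rejecting nothing, if $\widehat\lambda>B$.

\begin{theorem}[Finite-sample control]
\label{thm:valid}
For every $m$ and $q\in(0,1)$, the gap rule under Assumption~\ref{ass:row} and the envelope rule under Assumption~\ref{ass:null} satisfy
\[
 \FDR\le\max\{q,1/K\}.
\]
If $Bq\ge1$, this remains true without abstention.
\end{theorem}

The proof reduces to an inequality for $K$ numbers.

\begin{lemma}[The other rows pay for the largest]
\label{lem:pay}
Let $x_0,\ldots,x_B\ge1$ and $\lambda_g=\max_{h\ne g}x_h$. Then
\[
 \sum_{g=0}^B\ind\{\lambda_g\le B\}\min\{1,qx_g/\lambda_g\}\le\max\{Kq,1\}.
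\]
If $Bq\ge1$, the indicators may be omitted.
\end{lemma}

\begin{proof}
Relabel so that $x_0$ is largest, and put $z=x_0/\lambda_0\ge1$. Each term with $g\ne0$ is at most $q/z$. If $z\le B$, the sum is at most $q(z+B/z)\le Kq$, because $(z-1)(z-B)\le0$. If $z>B$, then $\lambda_g=x_0>B$ for all $g\ne0$, so the sum is at most one. Without indicators, the sum in this second case is at most $1+q$, which is at most $Kq$ when $Bq\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:valid}]
For the gap rule, let $N_0^*,\ldots,N_B^*$ be the counts of the rows $P_0^*,P_1,\ldots,P_B$, and set
\[
 x_g=1\vee\sup_u\frac{N_g^*(u)}{c+\max_{h\ne g}N_h^*(u)}.
\]
For $g\ge1$, the numerator is at most $N_{(1)}(u)$ and the denominator is at least $c+N_{(2)}(u)$. Hence $\lambda_0\le\widehat\lambda$. Also $V_0\le N_0^*\le x_0(c+N_{(1)})$.

For the envelope rule, set $x_g=1\vee\sup_uV_g(u)/\ell(u)$. Again $\lambda_0\le\widehat\lambda$, and $V_0\le x_0\ell$.

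In both cases \eqref{eq:pathwise} gives
\[
 \FDP\le\ind\{\lambda_0\le B\}\min\{1,qx_0/\lambda_0\},
\]
with the indicator omitted if the rule does not abstain. The vector $(x_0,\ldots,x_B)$ is exchangeable, so the $K$ terms in Lemma~\ref{lem:pay} have the same expectation. Dividing by $K$ proves the theorem.
\end{proof}

When the dependence is in fact weak, the controls agree and the correction vanishes.

\begin{proposition}[No loss under weak dependence]
\label{prop:match}
Fix $B\ge2$ and $q\in(0,1)$.
\begin{enumerate}
\item Suppose that, for a continuous distribution function $F=F_m$, every control satisfies $\E N_b(u)=mF(u)$ and $\operatorname{Var}N_b(u)\le d_m\,mF(u)$ for all $u$. Let $d_m=o(c)$ and $c=o(r_m)$. For each $\eps\in(0,1)$, with probability tending to one, the gap rule satisfies \eqref{eq:sandwich} at level $q$ for all testing rows with $|\BH_{(1-\eps)q}|\ge r_m$.
\item With the choices \eqref{eq:tuning}, the gap rule matches level $q$ with unknown margins, and the envelope rule matches level $q$ with known margins.
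\end{enumerate}
\end{proposition}

\noindent\emph{Proof.} See Appendix~\ref{app:match}.

\medskip
The variance condition holds, for example, if each entry of a row is independent of all but $d_m$ entries of that row. The entries may have different distributions, in which case $F$ is their average.

\begin{remark}
\label{rem:group}
Theorem~\ref{thm:valid} needs invariance only under a transitive group of row permutations. If each independent dataset has a sign-symmetric null block, then its mirror image is a further row for the envelope rule. At $\alpha=0.1$, the testing dataset and four controls then supply the ten rows needed for validity.
\end{remark}

\section{Why fewer rows are not}
\label{sec:fewer}

The lower bounds in this section use a null row that looks like an independent row with sparse signals. The apparent number of signals is random. Spreading it over many scales keeps the distortion of the margins small.

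\begin{lemma}[A deceptive row]
\label{lem:deceptive}
Fix $\eps\in(0,1/3)$, and let $q=q_m\in(0,1)$ and $n\le m$ with $n/m\to1$. For large $m$ there is a random vector in $[0,1]^n$ with the following properties.
\begin{enumerate}
\item If it forms $n$ entries of the testing row and $F$ is uniform, then $\BH_{(1-\eps)q}$ contains at least $m^{2\eps}$ of these entries.
\item Its entries have a common density $h\le1+D$, where
\[
 0<D\le\frac{1+\eps+o(1)}{(1-\eps)(1-3\eps)\,q\log m}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Put
\[
 L=\Bigl\lfloor\frac{(1-3\eps)\log m}{\log(1+\eps)}\Bigr\rfloor,\quad
 r_k=\lceil m^{2\eps}(1+\eps)^k\rceil,\quad
 u_k=(1-\eps)q\,m^{2\eps-1}(1+\eps)^k .
\]
Choose $k$ uniformly from $\{1,\ldots,L\}$, and then choose $r_k\le m^{1-\eps}+1$ coordinates uniformly. Make these entries uniform on $(u_{k-1},u_k]$ and the others uniform on $[0,1]$, all independently. The first property holds because $u_k\le(1-\eps)qr_k/m$. The second holds with
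\[
 D=\max_k\frac{r_k}{nL(u_k-u_{k-1})},
\]
since $u_k-u_{k-1}=\eps u_k/(1+\eps)$ and $\log(1+\eps)\le\eps$.
\end{proof}

Call this vector \emph{deceptive}. Call a vector of i.i.d.\ uniform entries \emph{clean}, and a vector of i.i.d.\ entries with density $(1+D-h)/D$ a \emph{filler}. Mixing deceptive vectors and fillers in the ratio $1:D$ gives exactly uniform margins.

\begin{theorem}[Below the threshold]
\label{thm:lower}
Fix $B$ and $\alpha$ with $K\alpha<1$. Suppose a sequence of procedures is valid under Assumption~\ref{ass:row} and matches level $q_m$, both with known margins. Then
\[
 \limsup_{m\to\infty}q_m\log m\le\frac{\alpha}{1-K\alpha}.
\]
\end{theorem}

\begin{proof}
Let every column be null, and apply Lemma~\ref{lem:deceptive} with $n=m$. With probability $K/(K+D)$, make one uniformly chosen row deceptive and make the others independent and clean. Otherwise make all rows independent fillers. The rows are exchangeable, and every entry has density
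\[
 \frac{h+B+(1+D-h)}{K+D}=1.
\]
With probability $1/(K+D)$, the testing row is deceptive and the controls are clean. Conditionally on this event, matching forces a rejection with probability tending to one. All rejections are false, so
\[
 \alpha\ge\frac{1-o(1)}{K+D}.
\]
Thus $\liminf D\ge(1-K\alpha)/\alpha$. Insert the bound on $D$ and let $\eps\downarrow0$.
\end{proof}

With known margins, the order $1/\log m$ is already achieved without controls \citep{by01}. Combining Theorems~\ref{thm:valid} and~\ref{thm:lower} with Proposition~\ref{prop:match} gives the threshold.

\begin{corollary}[The exact number of controls]
\label{cor:exact}
Fix $\alpha\in(0,1/2)$ and $B$. Under Assumption~\ref{ass:row} with known or unknown margins, and under Assumption~\ref{ass:null} with known margins, a valid sequence of procedures can match level $\alpha$ if and only if $B+1\ge1/\alpha$. Otherwise no valid sequence matches any positive constant level.
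\end{corollary}

\subsection{Independent controls}

The preceding model never makes two rows deceptive at once. Independent rows cannot be coordinated in this way. The threshold for the full level turns out to be unchanged, but the loss below it is gradual. Define
\begin{equation}
 \Psi_B(q)=\max_{0\le p\le1}p^B(1-p+pq)=
 \begin{cases}
  q,&q\ge1/K,\\[2pt]
  \dfrac{B^B}{K^K(1-q)^B},&q<1/K.
 \end{cases}
 \label{eq:psi}
\end{equation}
The maximum is attained at $p=\min\{1,B/(K(1-q))\}$.

\begin{theorem}[The optimal level for independent controls]
\label{thm:iid}
Fix $B\ge1$ and $\alpha,q\in(0,1)$. With known margins, a sequence of procedures valid under Assumption~\ref{ass:iid} can match level $q$ if and only if $\Psi_B(q)\le\alpha$.
\end{theorem}

\begin{proof}
For sufficiency, abstain unless $N_b(u)\le\ell_m(u)$ for all $u$ and all $b\ge1$. Otherwise use \eqref{eq:rule} with $\Vhat=\ell_m$. Let $p=\Prb\{V_0(u)\le\ell_m(u)\text{ for all }u\}$. The controls pass with probability at most $p^B$, independently of the testing row. By \eqref{eq:pathwise},
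\[
 \FDR\le p^B\{pq+(1-p)\}\le\Psi_B(q).
\]
Lemmas~\ref{lem:sandwich} and~\ref{lem:conc} in Appendix~\ref{app:match} show that this rule matches level $q$.

For necessity, fix $p\in[0,1]$ and $\eps\in(0,1/3)$. Take $s=\lceil m^\eps\rceil$ nonnull columns, with testing entries zero and independent uniform control entries. On the other $n=m-s$ columns, draw the rows independently. Each is clean with probability $p$, deceptive with probability $(1-p)/(1+D)$, and a filler otherwise. Assumption~\ref{ass:iid} holds, the margins are uniform, and $D\to0$.

Condition on all controls being clean, an event of probability $p^B$. If the testing row is deceptive, then with probability tending to one the procedure rejects at least $m^{2\eps}$ nulls, so $\FDP\to1$ in probability.

If the testing row is clean, put $q'=(1-2\eps)q$ and $u=q's/\{(1-q')m\}$. Then $V_0(u)/(mu)\to1$ and $mu/N_0(u)\to q'$ in probability. With probability tending to one, $\BH_{(1-\eps)q}$, and hence $\Rhat$, contains every testing entry that is at most $u$. On that event
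\[
 \FDP\ge\frac{V_0(u)}{s+V_0(u)}=q'+o_{\Prb}(1).
\]
Therefore $\alpha\ge p^B(1-p+pq')$. Let $\eps\downarrow0$ and maximize over $p$.
\end{proof}

At $\alpha=0.1$, the largest constant levels are
\[
\begin{array}{c|ccccccc}
 B&\le3&4&5&6&7&8&\ge9\\ \hline
 \text{independent controls}&0&0.0486&0.0770&0.0904&0.0967&0.0993&0.1\\
 \text{exchangeable controls}&0&0&0&0&0&0&0.1
\end{array}
\]
The case $p=1$ of the proof does not depend on $B$. It shows that no valid sequence matches a constant level above $\alpha$, under any of our assumptions and for any number of controls.

\begin{remark}
The lower bounds of this section use only the first inclusion in \eqref{eq:sandwich}, and only for independent uniform $p$-values with $O(m^{1-\eps})$ signals added. They therefore apply to any procedure that recovers the BH discoveries uniformly over such sparse independent models.
\end{remark}

\section{Recomputed controls with unknown margins}
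\label{sec:recomputed}

Theorem~\ref{thm:valid} relies on seeing an inflated control. The gap rule sees it by comparison with the other controls, and the envelope rule by comparison with a known null distribution. Under Assumption~\ref{ass:null} with unknown margins, neither comparison is reliable, because the nonnull columns can pad the controls until they look alike. Several rows may then be inflated, each at a different scale. What limits their number is that there are only about $\log m$ scales.

For $c\ge1$, the \emph{switching rule} is \eqref{eq:rule} with
\begin{equation}
 \Vhat(u)=c+\max\sum_i\ \max_{1\le b\le B}N_b(I_i),
 \label{eq:switch}
\end{equation}
where the outer maximum is over partitions $(I_i)$ of $[0,u]$ into at most $K$ intervals. It collects as many control entries as possible while changing rows at most $B$ times. For $B=c=1$, it uses the mirror estimate $1+N_1$.

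\begin{theorem}[The optimal level for recomputed controls]
\label{thm:recomputed}
Fix $\alpha,q\in(0,1)$.
\begin{enumerate}
\item Under Assumption~\ref{ass:null}, for all $m$ and $B$, the switching rule satisfies
\[
 \FDR\le q+\frac{(1-q)\log(2m)}{(B+1)\log(1+1/q)}.
\]
\item Let $B=B_m$ with $B_m/\log m\to\kappa\in[0,\infty]$. With unknown margins, a sequence of procedures valid under Assumption~\ref{ass:null} can match level $q$ if and only if
\begin{equation}
 q+\frac{1-q}{\kappa\log(1+1/q)}\le\alpha,
 \label{eq:kappa}
\end{equation}
with the conventions $1/0=\infty$ and $1/\infty=0$. In particular, level $\alpha$ can be matched exactly when $\kappa=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
Let $\Vhat_g$ be \eqref{eq:switch} computed from the null columns only, with the rows other than $g$ as controls. Put $x_g=\max_uV_g(u)/\Vhat_g(u)$, and let $u_g$ attain the maximum. Since $\Vhat_0\le\Vhat$, inequality \eqref{eq:pathwise} and exchangeability give
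\begin{equation}
 \FDR\le\frac1K\,\E\sum_{g=0}^B\min\{1,qx_g\}.
 \label{eq:average}
\end{equation}

Cut $[0,1]$ at the points $u_0,\ldots,u_B$ into cells that are closed on the right. Each $[0,u_g]$ is a union of at most $K$ cells. In each cell, consider the second largest of the $K$ null counts, and call the amount by which a row exceeds it the \emph{lead} of that row. At most one row has a positive lead, and the others have lead zero. For a cut point $u$, let $C(u)$ be the sum of the second largest counts over the cells in $[0,u]$, and let $X_h(u)$ be the sum of the leads of row $h$. Then
\[
 V_g(u_g)\le C(u_g)+X_g(u_g),\qquad
 \Vhat_g(u_g)\ge c+C(u_g)+\sum_{h\ne g}X_h(u_g).
\]
Consequently, whenever $x_g>1$,
\begin{equation}
 X_g(u_g)\ge x_g\Bigl\{c+\sum_{h\ne g}X_h(u_g)\Bigr\}.
 \label{eq:lead}
\end{equation}

List the rows with $x_g>1$ as $g_1,\ldots,g_r$, in increasing order of $u_g$. Put $S_i=c+\sum_{l\le i}X_{g_l}(u_{g_l})$. Each $X_h$ is nondecreasing, so \eqref{eq:lead} gives $X_{g_i}(u_{g_i})\ge x_{g_i}S_{i-1}$. Hence $S_i\ge(1+x_{g_i})S_{i-1}$. If $r\ge1$, we also have $S_r\le2X_{g_r}(u_{g_r})\le2m$. Since $S_0\ge1$,
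\begin{equation}
 \sum_{g:\,x_g>1}\log(1+x_g)\le\log(2m).
 \label{eq:budget}
\end{equation}

The function $q(x-1)$ is convex in $\log(1+x)$. It is negative at $x=0$ and equals $1-q$ at $x=1/q$. Therefore, for all $x\ge0$,
\[
 \min\{1,qx\}\le q+(1-q)\frac{\log(1+x)}{\log(1+1/q)}\ind\{x>1\}.
\]
Substitute this into \eqref{eq:average} and apply \eqref{eq:budget}.
\end{proof}

\noindent\emph{Proof idea for part 2.}
Sufficiency follows by running the switching rule just below level $q$. For necessity, we make \eqref{eq:budget} nearly tight. About $\log m/\log(1+1/q)$ rows each receive a cluster of small null entries, whose size is $1/q$ times the total size of the earlier clusters. Once the testing row has been chosen, the nonnull columns are filled in so that the control entries are exactly i.i.d. A matching procedure then rejects the cluster of the testing row and has FDP near one. If the testing row is one of the remaining rows, its FDP is near $q$. Appendix~\ref{app:common} gives the complete proof.

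\medskip
At $\alpha=0.1$, matching level $0.05$ takes about $6.24\log m$ recomputed controls, and matching level $0.09$ takes about $36.5\log m$. Nine separate datasets match level $0.1$.

\section{Adapting to the null proportion}
\label{sec:adapt}

Under independence, the mirror threshold can improve on BH, because it implicitly estimates the proportion of nulls. Part of this gain survives arbitrary dependence. For a nonnegative function $f$ on $[0,1]$ and independent uniform variables $U_1,\ldots,U_B$, define
\[
 \pi_B(f)=\E\min\{f(U_1),\ldots,f(U_B)\}.
\]
For a nonincreasing density, $\pi_B(f)=\int_0^1Bu^{B-1}f(u)\,du$. This resembles the population version of Storey's estimator \citep{storey02} with a window of width $1/B$.

Divide $[0,1]$ into $J$ intervals $I_1,\ldots,I_J$ of equal length. For a row $b$ and $z=(z_h)_{h\ne b}\in\{1,\ldots,J\}^B$, let
\[
 N_b(u;z)=\#\{j:P_{bj}\le u\text{ and }P_{hj}\in I_{z_h}\text{ for all }h\ne b\}.
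\]
Given an envelope $\ell$ as in Section~\ref{sec:enough}, let $\widehat f$ be the step function whose value on $I_i$ is
\begin{equation}
 \max_{1\le b\le B}\ \max_{z:\,z_0=i}\ \sup_u\frac{J^BN_b(u;z)}{\ell(u)}.
 \label{eq:fhat}
\end{equation}
The \emph{adaptive rule} abstains if $\int_0^1\widehat f>1$. Otherwise it uses \eqref{eq:rule} with
\[
 \Vhat(u)=\pi_B(\widehat f\vee\tfrac34)\,\ell(u).
\]

\begin{theorem}[Adaptation and its limit]
\label{thm:adapt}
Fix $B\ge4$ and $\alpha,q\in(0,1)$.
\begin{enumerate}
\item Under Assumption~\ref{ass:null}, for all $m$, $J$, and $\ell$, the adaptive rule has $\FDR\le\max\{q,1/K\}$.
\end{enumerate}
For the remaining assertions, let all entries be independent, with uniform controls and with testing entries of fixed density $f$ and distribution function $G$.
\begin{enumerate}
\setcounter{enumi}{1}
\item Take $\ell=\ell_m$ and $J=\lceil\log\log m\rceil$, and put $q^*=q/\pi_B(f\vee\frac34)$. Then $q^*\ge q$. For each $\eps\in(0,1)$, with probability tending to one, the adaptive rule satisfies \eqref{eq:sandwich} at level $q^*$ whenever $|\BH_{(1-\eps)q^*}|\ge m^\eps$.
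\item Let $f$ be nonincreasing and $t\in(0,1]$. Suppose a sequence of procedures is valid under Assumption~\ref{ass:null}, with no restriction on the margins, and that $|\Rhat\,\triangle\,\{j:P_{0j}\le t\}|/m\to0$ in probability. Then
\[
 t\,\{\pi_B(f)-t^{B-1}\}\le\alpha\,G(t).
\]
If $f\ge3/4$, then also $t\le4\alpha/3$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof idea.}
Apply \eqref{eq:fhat} to the null block with each row $g$ in turn as the testing row. This gives functions $f_0,\ldots,f_B$. The null count of row $g$ is bounded through the minimum of the \emph{other} functions, whereas its level is determined by $f_g$. Unequal functions create an excess, because the reciprocal is convex. They also lower the minimum, by the gap between an arithmetic and a geometric mean. The floor $3/4$ makes the second effect at least as large as the first. Appendix~\ref{app:adapt} gives the complete proof.

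\medskip
A cutoff $t$ corresponds to the BH level $t/G(t)$. Suppose $K\alpha\ge1$ and $f\ge3/4$ is nonincreasing. By parts 1 and 2, a valid rule reaches the level $\alpha/\pi_B(f)$. By part 3, the denominator cannot be reduced by more than $(4\alpha/3)^{B-1}$. At $\alpha=0.1$ and $B=9$, this gap is about $10^{-7}$.

\section{Implications and discussion}

Controls need not estimate the dependence in order to protect against it. It is enough that an inflated row be visible when it is a control, and that it be the testing row with probability at most $\alpha$. This is why the required number of separate datasets is $\lceil1/\alpha\rceil-1$, however many hypotheses are tested. When nonnull columns can hide the inflation, the required number grows faster than $\log m$.

The scope of the results should be kept in mind. The FDR bounds hold for every $m$, but the optimality statements are asymptotic and concern problems with many discoveries. They do not say that our rules have the best power when dependence is actually strong, and in that case the rules may abstain. The lower bound in Theorem~\ref{thm:recomputed} uses arbitrary nonnull columns, arbitrary testing rows, and null distributions that vary with $m$. A specific permutation model may offer more structure. Conversely, signals that leak into recomputed controls leave validity intact but can reduce power. The adaptive rule inspects $J^B$ cells per control and serves to identify a limit, not as a practical method. Whether its floor $3/4$ can be lowered is left open.

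\appendix

\section{Matching proofs}
\label{app:match}

\begin{lemma}
\label{lem:sandwich}
Let $q_m\to q>0$, $\delta_m\to0$, and $c=o(r_m)$. Suppose that
\begin{equation}
 (1-\delta_m)\,mF(u)\le\Vhat(u)\le(1+\delta_m)\{c+mF(u)\}\quad\text{for all }u.
 \label{eq:close}
\end{equation}
For each $\eps\in(0,1)$ and all large $m$, the threshold rule at level $q_m$ satisfies \eqref{eq:sandwich} at level $q$ whenever $|\BH_{(1-\eps)q}|\ge r_m$.
\end{lemma}

\begin{proof}
Every $j\in\Rhat$ has $mF(P_{0j})\le q_m|\Rhat|/(1-\delta_m)\le(1+\eps)q|\Rhat|$. Hence $\Rhat\subseteq\BH_{(1+\eps)q}$. Let $u$ be the largest score in $\BH_{(1-\eps)q}$. Then $N_0(u)=|\BH_{(1-\eps)q}|\ge r_m$ and $mF(u)\le(1-\eps)qN_0(u)$. For large $m$,
\[
 \Vhat(u)\le(1+\delta_m)\{c/r_m+(1-\eps)q\}N_0(u)\le q_mN_0(u),
\]
so $\widehat u\ge u$.
\end{proof}

\begin{lemma}
\label{lem:conc}
There is an absolute constant $C_0$ with the following property. Let $N(I)$ count how many of $m\ge3$ i.i.d.\ continuous real variables fall in $I$. With probability at least $1-1/m$, every interval $I$ satisfies
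\[
 |N(I)-\E N(I)|\le C_0(\log m)^{-1/2}\{(\log m)^2+\E N(I)\}.
\]
\end{lemma}

\begin{proof}
We may take the variables to be uniform. By Bernstein's inequality and a union bound, with probability at least $1-1/m$ every interval whose endpoints are multiples of $1/m$ has deviation $O(\sqrt{\E N(I)\log m}+\log m)$. Any other interval lies between two such intervals whose expected counts differ by at most two. Finally, $2\sqrt{y\log m}\le(\log m)^{-1/2}\{(\log m)^2+y\}$ for $y\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:match}]
Fix $\eta\in(0,1)$. Choose points $u_i$ with $c+mF(u_i)=c(1+\eta)^i$ for $i=0,1,\ldots$ as long as possible, and add the point $1$. By Chebyshev's inequality, the probability that
\[
 |N_b(u_i)-mF(u_i)|>\eta\{c+mF(u_i)\}
\]
for some $b\ge1$ and some $i$ is at most $2Bd_m/(\eta^3c)\to0$. Outside this event, monotonicity places $(c+N_b)/(c+mF)$ between $1-3\eta$ and $1+3\eta$ everywhere. Since $\eta$ is arbitrary, $\widehat\lambda\to1$ in probability, and \eqref{eq:close} holds with probability tending to one for some $\delta_m\to0$. Lemma~\ref{lem:sandwich} proves part 1.

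These bounds do not depend on $F$. Taking $d_m=1$ and $r_m=m^\eps$ proves part 2 for the gap rule. For the envelope rule, Lemma~\ref{lem:conc} gives $N_{(1)}\le\ell_m$, and hence $\widehat\lambda=1$, with probability tending to one. The function $\ell_m$ satisfies \eqref{eq:close}.
\end{proof}

\section{Recomputed-control proofs}
\label{app:common}

The next lemma builds one null block that is compatible with a different independent model for each choice of testing row.

\begin{lemma}[A common null block]
\label{lem:common}
Let $\Lambda_1,\ldots,\Lambda_K$ be probability laws on $[0,1]^K$, and let $\nu$ be a measure with $\nu\le\Lambda_g$ for all $g$. Let $\sigma$ be a uniformly random bijection from $\{0,\ldots,B\}$ to $\{1,\ldots,K\}$. Given $\sigma$, draw the pairs $(Z_j,\ind\{j\in\Hnull\})$ i.i.d., with
\[
 Z_j\sim\Lambda_{\sigma(0)},\qquad
 \Prb(Z_j\in\cdot\,,\ j\in\Hnull\mid\sigma)=\nu.
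\]
Let $P_{bj}$ be coordinate $\sigma(b)$ of $Z_j$. Every procedure that is valid under Assumption~\ref{ass:null}, with no restriction on the margins, has $\E(\FDP)\le\alpha$ in this model.
\end{lemma}

\begin{proof}
The set $\Hnull$ is independent of $\sigma$. Given both, the null vectors $Z_j$ are i.i.d.\ from the normalized measure $\nu$, which does not depend on $\sigma$. Conditionally on $\Hnull$, the null block is therefore an array whose rows have been put in an independent uniformly random order, so Assumption~\ref{ass:null} holds. Average the conditional FDR over $\Hnull$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recomputed}, part 2]
\emph{Sufficiency.}
Discard controls if necessary so that $K\le(\log m)^2$, keeping as many as possible. This does not change $\kappa$. One minus the left side of \eqref{eq:kappa} equals
\[
 (1-q)\Bigl\{1-\frac1{\kappa\log(1+1/q)}\Bigr\},
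\]
which is strictly decreasing in $q$ wherever it is positive. Thus every level below $q$ satisfies \eqref{eq:kappa} strictly. By part 1, there are $q_m\to q$ for which the switching rule has $\FDR\le\alpha$ for all large $m$. For the remaining $m$, reject nothing.

Take $c=c_m$. For i.i.d.\ controls, apply Lemma~\ref{lem:conc} to every row and sum over at most $K$ intervals. Since $K(\log m)^2\le c_m$, this gives \eqref{eq:close} with probability at least $1-K/m$, uniformly in $F$. Lemma~\ref{lem:sandwich} shows that level $q$ is matched.

\emph{Necessity: the model.}
For $\kappa=\infty$, the requirement $q\le\alpha$ was shown after Theorem~\ref{thm:iid}. Let $\kappa<\infty$. Fix $\eps\in(0,1/4)$ with $(1+\eps)q<1$, and put
\[
 q'=(1-2\eps)q,\qquad
 L=\min\Bigl\{K,\Bigl\lfloor\frac{(1-3\eps)\log m}{\log(1+1/q')}\Bigr\rfloor\Bigr\}.
\]
Define
\[
 a_0=S_0=m^{2\eps-1},\qquad a_i=S_{i-1}/q',\qquad S_i=S_{i-1}+a_i
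 \qquad(1\le i\le L+1).
\]
Then $S_{L+1}\le(1+1/q')m^{-\eps}$. Divide $[0,1]$, from left to right, into intervals $I_*,I_0,I_1,\ldots,I_{L+1},I_\infty$ of positive length. Each law below is uniform within each interval and puts all unassigned mass on $I_\infty$. For $1\le g\le K$, define a control law $F_g$ and a testing law $H_g$.
\begin{itemize}
\item For $g\le L$, the law $F_g$ gives mass $a_i$ to $I_i$ for $0\le i\le L+1$ with $i\ne g$. The law $H_g$ gives mass $a_g$ to $I_g$.
\item For $g>L$, the law $F_g$ gives mass $a_i$ to $I_i$ for all $0\le i\le L+1$. The law $H_g$ gives mass $a_0$ to $I_0$ and mass $a_1-a_0$ to $I_*$.
\end{itemize}
Under $\Lambda_g$, let the coordinates be independent, with law $H_g$ in coordinate $g$ and law $F_g$ elsewhere.

Put $i(h)=h$ for $h\le L$ and $i(h)=0$ for $h>L$. Let $Q_h$ be the box in which coordinate $h$ lies in $I_{i(h)}$ and all other coordinates lie in $I_\infty$. These boxes are disjoint. Under every $\Lambda_g$, coordinate $h$ lies in $I_{i(h)}$ with probability $a_{i(h)}$, and each coordinate lies in $I_\infty$ with probability at least $1-S_{L+1}$. Let $\nu$ be uniform on each $Q_h$, with
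\[
 \nu(Q_h)=w\,a_{i(h)},\qquad w=(1-S_{L+1})^B,
\]
and zero elsewhere. Then $\nu\le\Lambda_g$ for all $g$, and $w\to1$ because $B=O(\log m)$.

\emph{Necessity: the rejections.}
Use the model of Lemma~\ref{lem:common} and condition on $\sigma(0)=g$. The control entries are i.i.d.\ from $F_g$, independently of a testing row that is i.i.d.\ from $H_g$. All limits below are uniform in $g$. Let
\[
 \mathcal S=\{j:P_{0j}\notin I_\infty\},\qquad
 \tau_g=\begin{cases}a_g,&g\le L,\\ a_1,&g>L.\end{cases}
\]
Then $m\tau_g\ge m^{2\eps}$ and $|\mathcal S|/(m\tau_g)\to1$ in probability. Every $j\in\mathcal S$ has $F_g(P_{0j})\le q'\tau_g$. Hence $\mathcal S\subseteq\BH_{(1-\eps)q}$ with probability tending to one.

Outside $I_\infty$, the law $F_g$ has mass at least $a_{L+1}\ge\tau_g$. For $u\in I_\infty$ we therefore have $H_g(u)\le F_g(u)$ and $mF_g(u)\ge m^{2\eps}$. By Lemma~\ref{lem:conc}, with probability tending to one,
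\[
 (1+\eps)qN_0(u)<mF_g(u)\qquad\text{for all }u\in I_\infty,
\]
which implies $\BH_{(1+\eps)q}\subseteq\mathcal S$. Matching now forces $\Rhat=\mathcal S$ with probability tending to one.

A column is null and belongs to $\mathcal S$ with probability $\nu(Q_g)=wa_{i(g)}$. So the FDP converges in probability to $1$ for $g\le L$ and to $a_0/a_1=q'$ for $g>L$. Lemma~\ref{lem:common} gives $\alpha\ge q'+(1-q')L/K-o(1)$. Letting $m\to\infty$ and then $\eps\downarrow0$,
\[
 \alpha\ge q+(1-q)\min\Bigl\{1,\frac1{\kappa\log(1+1/q)}\Bigr\}.
\]
Since $\alpha<1$, the minimum is its second argument, and \eqref{eq:kappa} follows.
\end{proof}

\section{Adaptation proofs}
\label{app:adapt}

Throughout this appendix, $a=3/4$.

\begin{lemma}
\label{lem:means}
Let $k\ge2$ and $s_0,\ldots,s_k\in[0,1/4]$. Let $\gamma_g$ be the geometric mean of the $k$ numbers other than $s_g$. Then
\[
 \sum_{g=0}^k\frac{a+\gamma_g}{a+s_g}\le k+1.
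\]
\end{lemma}

\begin{proof}
Let $\mu_g$ be the arithmetic mean of the same $k$ numbers, and put $d_{gh}=(\sqrt{s_g}-\sqrt{s_h})^2$. On $[0,1/4]^2$, the function $(a+s)(a+s')-2(s+s')$ is decreasing in both arguments and vanishes at $(1/4,1/4)$. Hence $(\sqrt s+\sqrt{s'})^2\le(a+s)(a+s')$ there, and
\begin{equation}
 \sum_g\frac{\mu_g-s_g}{a+s_g}
 =\frac1k\sum_{g<h}\frac{(s_g-s_h)^2}{(a+s_g)(a+s_h)}
 \le\frac1k\sum_{g<h}d_{gh}.
 \label{eq:excess}
\end{equation}
The geometric mean $\gamma_g$ is at most the average of $\sqrt{s_hs_{h'}}$ over pairs that avoid $g$. This gives the inequality of \citet{kober58},
\[
 \mu_g-\gamma_g\ge\frac1{k(k-1)}\sum_{h<h',\ h,h'\ne g}d_{hh'}.
\]
Each pair avoids $k-1$ indices, and $a+s_g\le1$. Therefore
\[
 \sum_g\frac{\mu_g-\gamma_g}{a+s_g}\ge\frac1k\sum_{g<h}d_{gh}.
\]
Subtracting this from \eqref{eq:excess} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
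\emph{Part 1.}
Let $f_g$ be the step function \eqref{eq:fhat}, computed from the null columns with row $g$ as the testing row. Put
\[
 \mathcal A=\Bigl\{g:\int_0^1f_g\le1\Bigr\},\qquad
 p_g=\pi_B(f_g\vee a),\qquad
 x_g=\sup_u\frac{V_g(u)}{\ell(u)}.
\]
Because $f_0\le\widehat f$, inequality \eqref{eq:pathwise} gives $\FDP\le\ind\{0\in\mathcal A\}\min\{1,qx_0/p_0\}$. By exchangeability,
\[
 \FDR\le\frac1K\,\E\sum_{g\in\mathcal A}\min\{1,qx_g/p_g\}.
\]
The sum is at most one if $|\mathcal A|\le1$. It remains to prove that, when $k=|\mathcal A|-1\ge1$,
\begin{equation}
 \sum_{g\in\mathcal A}x_g/p_g\le K.
 \label{eq:goal}
\end{equation}

Let $V_g(u;z)$ be the null part of $N_g(u;z)$. For $h\ne g$, row $g$ is a control in the definition of $f_h$. Thus $J^BV_g(u;z)/\ell(u)$ is at most the value of $f_h$ on $I_{z_h}$. Let $L_h(y)$ be the Lebesgue measure of $\{f_h>y\}$. Taking the minimum over $h\in\mathcal A\setminus\{g\}$ and summing over $z$ gives
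\begin{equation}
 x_g\le\int_0^\infty\prod_{h\in\mathcal A\setminus\{g\}}L_h(y)\,dy.
 \label{eq:layers}
\end{equation}
For $h\in\mathcal A$ we have $\int_0^\infty L_h\le1$, so $x_g\le1$. Since $p_g\ge3/4$, the sum in \eqref{eq:goal} is at most $4\le K$ when $k\le2$.

Now let $k\ge3$. For $g\in\mathcal A$, write $p_g=a+s_g$, where $s_g=\int_a^\infty L_g^B$. With $v=L_g(a)$, monotonicity of $L_g$ and $B\ge4$ give
\begin{equation}
 s_g\le v^{B-1}\int_a^\infty L_g\le v^3(1-\tfrac34v)\le\tfrac14.
 \label{eq:quarter}
\end{equation}
Put $\theta=(k-1)/(B-1)\in(0,1]$, so that $k=(1-\theta)+\theta B$. By H\"older's inequality,
\[
 \int_a^\infty L_h^k\le\Bigl(\int_a^\infty L_h\Bigr)^{1-\theta}s_h^\theta\le s_h^\theta,
 \qquad h\in\mathcal A.
\]
Split the integral in \eqref{eq:layers} at $a$ and apply H\"older's inequality to the $k$ factors. This gives $x_g\le a+\gamma_g^\theta$, where $\gamma_g$ is the geometric mean of $s_h$ over $h\in\mathcal A\setminus\{g\}$. For $0<\gamma\le1$,
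\[
 \gamma^\theta-\gamma\le(1-\theta)\gamma^\theta\log\frac1\gamma
 \le\frac{1-\theta}{e\theta}=\frac{B-k}{e(k-1)},
\]
and the final bound is trivial at $\gamma=0$. Lemma~\ref{lem:means} now yields
\[
 \sum_{g\in\mathcal A}\frac{x_g}{p_g}
 \le k+1+\frac{k+1}{k-1}\cdot\frac{B-k}{ae}\le k+1+(B-k)=K,
\]
because $(k+1)/(k-1)\le2<3e/4$. This proves \eqref{eq:goal}.

\emph{Part 2.}
The calculation \eqref{eq:quarter} applies to any density, so $\pi_B(f\vee a)\le1$ and $q^*\ge q$. Let $\bar f$ be the step function whose value $\bar f_i$ on $I_i$ is the average of $f$ there. For $b\ge1$,
\[
 \E N_b(u;z)=muJ^{-B}\bar f_{z_0}\le mu.
\]
Apply Lemma~\ref{lem:conc} for each of the $BJ^B=o(m)$ pairs $(b,z)$, adding $2$ to $P_{bj}$ in the columns that miss the cell $z$. With probability tending to one, for all $b$, $z$, and $u$,
\[
 |J^BN_b(u;z)-mu\bar f_{z_0}|\le\delta(c_m+mu),\qquad
 \delta=C_0J^B(\log m)^{-1/2}.
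\]
Put $\eta=1/\log\log m$, so that $\delta=o(\eta)$. On this event,
\[
 \frac{m\bar f/(c_m+m)-\delta}{1+\eta}\le\widehat f\le\frac{\bar f+\delta}{1+\eta},
\]
where the lower bound comes from $u=1$. For large $m$ the rule therefore does not abstain. Since $\bar f\to f$ in $L^1$, also $\widehat f\to f$ in $L^1$, in probability. The map $f\mapsto\pi_B(f\vee a)$ is $B$-Lipschitz in $L^1$. Hence $\Vhat/\pi_B(f\vee a)$ satisfies \eqref{eq:close}, for some $\delta_m\to0$, with probability tending to one. Apply Lemma~\ref{lem:sandwich} at level $q^*$.

\emph{Part 3.}
In Lemma~\ref{lem:common}, let $\Lambda_g$ have density $f(u_g)$ and let $\nu$ have density $\min_hf(u_h)$. The observed array then has exactly the stated independent law. By the law of large numbers, the FDP converges in probability to $M/G(t)$, where
\[
 M=\E\Bigl[\ind\{U_0\le t\}\min_{0\le b\le B}f(U_b)\Bigr]
\]
and $U_0,\ldots,U_B$ are independent and uniform. Thus $M\le\alpha G(t)$.

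If $U_0\le t<\max_{b\ge1}U_b$, the minimum equals $f(\max_{b\ge1}U_b)$. Therefore
\[
 M\ge t\Bigl\{\pi_B(f)-\int_0^tBu^{B-1}f(u)\,du\Bigr\}
 \ge t\{\pi_B(f)-t^{B-1}G(t)\}.
\]
The last step is Chebyshev's integral inequality for the increasing function $Bu^{B-1}$ and the nonincreasing function $f$. Since $G(t)\le1$, the first assertion follows. If $f\ge3/4$, then $3t/4\le M\le\alpha$, which gives the second.
\end{proof}

\end{document}
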